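# Between exploding and vanishing gradients: the entropy and attractors of RNNs that read their own output

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent language model is trained on observed tokens, but it generates text by reading its own predictions. The argmax in this feedback is discontinuous and invisible to backpropagation, and even a contractive network can use it to produce text of positive entropy. We prove that, for every smooth recurrent neural network (RNN) and almost every output bias, the gradients nevertheless control all stationary behaviour of greedy decoding. The entropy rate of the text is at most $\sum_i\lambda_i^++\log(1+k)$, where the $\lambda_i$ are the Lyapunov exponents of the backpropagated Jacobians and $k$ of them are zero. Equality is possible for every $k\ge1$. If no exponent is zero, the text is approximated by repetition loops. If all are negative, it is an attracting loop. No stability assumption is made. The proof rests on a bound on analogue memory: over all stationary inputs together, the values that a network can recall with $k$ zero exponents form a set of Hausdorff dimension at most $k$.

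## 1 Introduction

Ribeiro et al. (2020) analyse RNNs by asking whether the state transition contracts, preserves or expands distances. They connect these cases with information, attractors and the size of the gradients. They also stress that teacher forcing makes the system used for inference different from the one that was trained. In their experiment with greedy feedback, an LSTM shows chaotic behaviour, while a stable LSTM and an orthogonal RNN end up repeating themselves. This leaves a basic question open: what do the gradients of the teacher-forced network say about the attractors and the information rate of the generating network?

For smooth feedback, ergodic theory relates the closed-loop Jacobians to the dynamics. Entropy is bounded by the sum of the positive Lyapunov exponents (Ruelle, 1978). Nonzero exponents give periodic orbits, and negative exponents give a periodic attractor (Katok, 1980). With token feedback all three statements can fail, since an arbitrarily small change of state can change the next token. The extensions to discontinuous maps assume that trajectories approach the discontinuities slowly (Katok and Strelcyn, 1986). That assumption concerns the very behaviour one would like to determine.

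We show that, for almost every output bias, slow approach holds automatically and simultaneously for all stationary behaviours without a zero exponent. We also find the largest amount of entropy that zero exponents can add. The results apply to LSTMs, GRUs, tanh networks and stacks of these, with arbitrary weights.

## 2 Recurrent networks with token feedback

Let $\mathcal V$ be a vocabulary of $q\ge2$ tokens. The network is

$$x_{t+1}=f_{a_t}(x_t),\qquad \hat y_t=g(x_t)+b,\tag{1}$$

with state $x_t\in\mathbb R^d$, token $a_t\in\mathcal V$, logits $\hat y_t\in\mathbb R^q$ and output bias $b\in\mathbb R^q$. We assume only that each $f_a:\mathbb R^d\to\mathbb R^d$ has a locally Lipschitz Jacobian and that $g$ is locally Lipschitz. The Jacobians may be singular.

A *trajectory* is a sequence $z=(x_t,a_t)_t$ satisfying (1). Under teacher forcing the tokens are arbitrary. The trajectory is *greedy for $b$* if each $a_t$ maximizes $\hat y_t$, with ties broken in any way. The *margin* $\gamma(x)$ is the difference between the two largest entries of $g(x)+b$.

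Backpropagation over $m$ steps multiplies by the transpose of

$$J_{t,m}=A_{t+m-1}\cdots A_t,\qquad A_t=Df_{a_t}(x_t).$$

The tokens are held fixed in these derivatives, as they are during training.

**Definition 1 (loop).** A word $w$ is a *loop* if there is a periodic greedy trajectory with tokens $www\cdots$ and positive margins. The periodic orbit is *attracting* if every greedy trajectory starting near one of its states produces the same tokens and converges to it.

## 3 Information held by a recurrent network

### 3.1 Regimes and their exponents

**Definition 2 (regime).** A *regime* is a stationary ergodic probability law $\nu$ on trajectories $(x_t,a_t)_{t\in\mathbb Z}$ whose states lie in a bounded set. It is *greedy for $b$* if almost all its trajectories are.

Regimes describe the long-run statistics of individual runs. Every limit of the empirical distributions of a bounded trajectory is a mixture of regimes, which we call its *limit regimes*. They are carried by limit points of the shifted trajectory. In particular, they are greedy if the trajectory is.

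Writing $\sigma_i$ for singular values, the Lyapunov exponents of a regime are the almost sure limits

$$\lambda_i=\lim_{m\to\infty}\tfrac1m\log\sigma_i(J_{0,m})\in[-\infty,\infty),\qquad \lambda_1\ge\dots\ge\lambda_d .$$

Positive exponents correspond to exploding gradients and negative ones to vanishing gradients. Let $k(\nu)$ be the number of zero exponents, counted with multiplicity. Let

$$h(\nu)=\lim_{n\to\infty}\tfrac1nH(a_0,\dots,a_{n-1})$$

be the entropy rate of the text.

### 3.2 Memory for real numbers

To produce a near tie between logits, the state must reproduce a difference of biases accurately. We therefore ask which real numbers a network can reproduce when it is allowed any stationary input.

**Definition 3 (recalled value).** Let $\varphi:\mathbb R^d\to\mathbb R^j$ be locally Lipschitz. A regime *recalls* $p\in\mathbb R^j$ if, almost surely,

$$\liminf_{t\to\infty}\tfrac1t\log|\varphi(x_t)-p|<0 .$$

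Let $\mathcal R_k(\varphi)$ be the set of values recalled by at least one regime with $k(\nu)\le k$.

By ergodicity, the lower limit is almost surely constant. If $\varphi(x_0)=p$ with positive probability, then $p$ is recalled.

**Theorem 1 (analogue memory).** *For every network and every locally Lipschitz $\varphi$, the set $\mathcal R_k(\varphi)$ has Hausdorff dimension at most $k$.*

*Proof.* See Section A.2 of the supplementary material. ∎

The identity map on $\mathbb R^k$ attains the bound. For one fixed regime, the Borel–Cantelli lemma already shows that almost no value is recalled. Theorem 1 treats all regimes at once, and there are uncountably many. This is essential for feedback, where the regime depends on the bias.

## 4 Entropy and attractors of greedy decoding

### 4.1 Example: a network that bisects

Take two tokens, the state $x=(l,u)$, and

$$f_0(l,u)=\Big(l,\frac{l+u}2\Big),\qquad f_1(l,u)=\Big(\frac{l+u}2,u\Big),\qquad g_0=\frac{l+u}2,\quad g_1=0 .$$

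Both maps have Lipschitz constant one in the maximum norm, so gradients never explode. Suppose $\beta=b_1-b_0\in(0,1)$. Starting from $(0,1)$, greedy decoding prints the binary digits of $\beta$.

For almost every $\beta$, no tie occurs and the digits are normal. The limit regime has the constant state $(\beta,\beta)$ and independent fair tokens. Its exponents are $0$ and $-\log2$, yet its entropy rate is $\log2$. The only loops are constant words.

Thus the conclusions of Ruelle and Katok can both fail on a set of biases of positive measure. The neutral direction stores the bias, and the argmax reads out its digits. The next theorem shows that such failure requires a neutral direction.

### 4.2 Theoretical results

**Theorem 2 (entropy and attractors at almost every bias).** *For every network (1) there is a set $\mathcal B\subset\mathbb R^q$ of Hausdorff dimension at most $q-1$, hence of Lebesgue measure zero, with the following property. Let $b\notin\mathcal B$, let $\nu$ be any regime that is greedy for $b$, and put $k=k(\nu)$.*

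*(a) Almost surely, at most $k+1$ tokens attain the largest logit. Moreover,*

$$h(\nu)\le\sum_{i=1}^d\max(\lambda_i,0)+\log(1+k).\tag{2}$$

*(b) If $k=0$, then almost surely $\frac1{|t|}\log\gamma(x_t)\to0$ as $t\to\pm\infty$, and $a_0\cdots a_{n-1}$ is a loop for infinitely many $n$. Also,*

$$\limsup_{n\to\infty}\tfrac1n\log\#\{\text{loops of length }n\}\ge h(\nu).$$

*(c) If $\lambda_1<0$, then $\nu$ is carried by one attracting periodic orbit.*

*Proof.* See Sections A.3 and A.4. ∎

For a single generated text we obtain an alternative that holds for every initial state, and so for every prompt.

**Corollary 1 (repetition or non-vanishing gradients).** *Let $b\notin\mathcal B$ and consider a bounded greedy trajectory. Either it converges to an attracting periodic orbit and its text is eventually periodic, or all its limit regimes have $\lambda_1\ge0$. In the second case, for any operator norm,*

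$$\liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\|J_{t,m}\|\ge1\qquad\text{for every lag }m\ge1.\tag{3}$$

*Proof.* See Section A.5. ∎

**Remark (sharpness).** Equality can hold in (2) for every $k\ge1$ and every bias. Take tokens $0,\dots,k$ and the state $(\zeta_1,\dots,\zeta_k,y,s)$. Put $\zeta_0=0$ and

$$f_a(\zeta,y,s)=\Big(\zeta,\ \frac{(k+1)y-as}{2k+2},\ \frac{s}{2k+2}\Big),\qquad g_a=\zeta_a+a(k+1)y-\frac{a(a+1)}2s .$$

Start with $\zeta_a=b_0-b_a$, $s=1$, and $y\in(0,1)$ normal in base $k+1$. The unique greedy token is always $\lfloor(k+1)y/s\rfloor$, so the text is the expansion of the initial $y$. The limit regime has entropy rate $\log(1+k)$, with $k$ zero exponents and two negative ones.

Now take $k=1$ and delete $\zeta$. The network becomes contractive, but it still has entropy rate $\log2$ when $b_0=b_1$. This is the mechanism of Kruglikov and Rypdal (2006). It shows that the dimension $q-1$ cannot be lowered.

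**Remark (piecewise smooth maps).** Suppose the branch $f_a$ is selected by the signs of finitely many functions $\varphi_i(x)-p_i$, with $\varphi_i$ scalar and locally Lipschitz. Let each $p_i$ avoid the zero-dimensional set $\mathcal R_0(\varphi_i)$. The same proof then gives (a), (b) and (c) for all regimes of this map without zero exponents, with margin $\min_i|\varphi_i(x)-p_i|$.

## 5 Three families of networks

Throughout this section $b\notin\mathcal B$.

### 5.1 LSTM

With finitely many inputs and bounded hidden outputs, the forget gates stay away from one. All trajectories are therefore bounded, and the results apply to any weights.

If the text never becomes periodic, then (3) holds along it at every lag. A single lag with a long-run average below one forces repetition, however unstable the network is elsewhere. If a greedy regime has positive entropy and no zero exponent, then its gradients explode and the network has exponentially many loops.

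### 5.2 Stable RNN

For the contractive models of Miller and Hardt (2019), (3) fails at lag one. Every greedy text is eventually periodic. Feedback can give these models several attractors, as Ribeiro et al. (2020) suggest, but all of them are periodic.

### 5.3 Orthogonal RNN

Let $f_a(x)=\tanh(Wx+u_a)$, with $W$ orthogonal and every $u_a\ne0$. Suppose that the eigenvalues of $W$ are simple, that no ratio of two of them is a root of unity, and that no eigenvector has a zero coordinate. Almost every $W\in SO(d)$ has these properties. Then every greedy text is eventually periodic.

To see this, note that $\|J_{0,m}\|_2\le1$ and $m\lambda_1\le\mathbb E\log\|J_{0,m}\|_2$. A regime with $\lambda_1\ge0$ would therefore have $\|J_{0,m}\|_2=1$ for all $m$, almost surely. By compactness, some unit vector $v$ keeps its length forever. Since $A_t=\operatorname{diag}(1-x_{t+1,i}^2)W$, this forces $J_{0,t}v=W^tv$, and $x_{t,i}=0$ whenever $t\ge1$ and $(W^tv)_i\ne0$.

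Each sequence $(W^tv)_i$ is a nonzero, nondegenerate linear recurrence. By the Skolem–Mahler–Lech theorem it has finitely many zeros. Hence $x_t=0$ for all large $t$, contradicting $u_a\ne0$. So all regimes have $\lambda_1<0$, and Corollary 1 applies.

## 6 Discussion

Inequality (2) gives a different role to each kind of gradient. An exploding direction contributes at most its exponent to the entropy of the text. The neutral directions together contribute at most $\log(1+k)$, whatever the size of the vocabulary. Vanishing directions contribute nothing.

This limits what can be gained from the difference between training and inference. Feedback can create long-term memory in the form of loops. At almost every bias, however, indefinitely non-repeating greedy text requires gradients that do not vanish on that text.

The results are asymptotic and concern exact arithmetic. They do not bound transients, and a long transient may look chaotic in a finite experiment. A particular trained bias could lie in $\mathcal B$, although any perturbation with a density moves it out almost surely. ReLU units are allowed in the readout, but our proof does not cover them in the recurrence.

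## 7 Related work

Mikhaeil et al. (2022) show that chaotic RNN dynamics, in the sense of a positive Lyapunov exponent, cause exploding gradients. We start from the text, whose irregularity need not come from a positive exponent. Repetition in generated text was documented by Holtzman et al. (2020). It has been analysed for Markov models and their perturbations (Fu et al., 2021) and for finite context windows, where periodicity follows from finiteness (Pakniyat, 2026). Chen and Wang (2026) study when a sampler remains in a given loop.

The closest results on typical parameters concern piecewise contractions. Almost sure periodicity was proved for planar affine maps by Bruin and Deane (2009), for interval maps by Nogueira et al. (2014), and for multidimensional families satisfying further conditions by Gaivão and Pires (2024). Jain and Liverani (2024) treat topological genericity. All these works assume uniform contraction. Part (c) needs only contraction on average in the regime considered, while parts (a) and (b) include expanding directions.

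The extra entropy created by discontinuities was studied by Buzzi (1997) and by Kruglikov and Rypdal (2006). Cowieson (2002) controls the discontinuities of expanding maps by generic perturbations. Slow approach to the discontinuities is a hypothesis on the measure in Katok and Strelcyn (1986) and Lima and Matheus (2018). To our knowledge, Theorem 1, the resulting slow approach for all hyperbolic measures, and the term $\log(1+k)$ are new.

Several tools below are borrowed. The adapted norms are standard in Pesin theory. Coding with a precision that depends on return times follows Mañé (1981). The comparison with countably many Markov models is in the spirit of Rissanen (1984). Once ties are controlled, the entropy estimate follows Ruelle (1978) and the closing argument follows Katok (1980).

# Supplementary material

## A Proofs

We write $|\cdot|$ for the maximum norm and $T$ for the shift on trajectories. We use the Shannon–McMillan–Breiman (SMB) theorem: a finite-valued stationary ergodic process with law $P$ and entropy rate $h$ satisfies $-\frac1n\log P(w_0\cdots w_{n-1})\to h$ almost surely.

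Given a regime, choose an integer $R$ such that its states lie in $X=[-R,R]^d$. On $[-R-1,R+1]^d$, let $L$, $L'$ and $L_g$ be Lipschitz constants for the maps $f_a$, their Jacobians and $g$, respectively. Fix $\chi\in(0,1]$ strictly smaller than every nonzero $|\lambda_i|$, and put $\varepsilon=\chi/4$.

### A.1 Preliminary results

**Lemma 1 (adapted norms).** *For almost every $z$ there are a splitting $\mathbb R^d=E^s\oplus E^c\oplus E^u$ with $\dim E^c=k(\nu)$, a norm*

$$|v|_z=\max(|v^s|_z,|v^c|_z,|v^u|_z),$$

*and a number $\ell(z)\ge1$, all measurable in $z$, with the following properties. A subscript $t$ denotes evaluation at $T^tz$.*

1. *$A_t$ maps each subspace into the corresponding one at time $t+1$, bijectively for $E^c$ and $E^u$.*
2. *The ratio $|A_tv|_{t+1}/|v|_t$ is at most $e^{-\chi}$ on $E^s$, lies in $[e^{-\varepsilon},e^\varepsilon]$ on $E^c$, and is at least $e^\chi$ on $E^u$.*
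3. *$|v|\le|v|_t\le\ell_t|v|$ and $\ell_{t\pm1}\le e^\varepsilon\ell_t$.*

*Proof.* We use the semi-invertible Oseledets theorem (Froyland et al., 2010). For bounded, possibly singular matrices over an invertible ergodic system, it gives a measurable equivariant splitting with one subspace for each distinct exponent. Nonzero vectors in a subspace grow at that exponent, and the matrices are bijective between subspaces with finite exponent. Group the subspaces by the sign of the exponent.

On a subspace with finite exponent, $\log|\det A_0|$ is bounded above and has finite mean, so it is integrable. The logarithm of the norm of the restricted inverse is then integrable too. Thus the usual two-sided Oseledets theorem applies on $E^c$ and $E^u$, where $J_{0,n}$ is defined for negative $n$ as well. The following norms are therefore finite:

$$|v|_z=3\sup_{n\ge0}e^{\chi n}|J_{0,n}v|\ \text{ on }E^s,\qquad |v|_z=3\sup_{n\ge0}e^{\chi n}|J_{0,-n}v|\ \text{ on }E^u,$$

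$$|v|_z=3\sup_{n\in\mathbb Z}e^{-\varepsilon|n|}|J_{0,n}v|\ \text{ on }E^c .$$

They give properties 1 and 2, and $|v|\le|v|_z$.

Put $K(z)=\sup_{v\ne0}|v|_z/|v|$. Both $|v^c|_z$ and $|v^u|_z$ are at most $e^\varepsilon|A_0v|_{Tz}$. Also,

$$|v^s|_z=\max\big(3|v^s|,\ e^\chi|A_0v^s|_{Tz}\big),\qquad 3|v^s|\le3|v|+|v^c|_z+|v^u|_z .$$

Hence $K(z)\le CK(Tz)$ for a constant $C$. The function $\log K-\log K\circ T$ is bounded above, so its forward and backward Birkhoff averages converge, possibly to $-\infty$. The sums telescope, and recurrence forces both limits to be zero. Thus $\frac1{|n|}\log K(T^nz)\to0$, and we can take $\ell(z)=\sup_{n\in\mathbb Z}e^{-\varepsilon|n|}K(T^nz)$. ∎

We next describe trajectories with a finite alphabet. Fix integers $R,M$ and a rational $\delta>0$. A *letter* consists of a token, a bit called the *mark*, and an element of $(\mathbb Z/M\mathbb Z)^d$.

Let $w=w_0\cdots w_{2n}$ be a word whose first letter is marked. Let $\tau_t$ be the time since the last mark, with $\tau_t=0$ at a mark, and put $\delta_t=\delta2^{-\tau_t}$. A sequence $x'_0,\dots,x'_{2n}\in X$ *realizes* $w$ if it follows (1) with the tokens of $w$, and $\lfloor x'_t/\delta_t\rfloor\bmod M$ is the third entry of $w_t$ for every $t$. The floor is taken coordinatewise. Define

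$$S(w)=\{x'_n:\ (x'_t)\text{ realizes }w\}.$$

This set depends only on the maps $f_a$, the word and $(R,M,\delta)$. It does not depend on a regime or a bias.

**Lemma 2 (a word determines all but the neutral coordinates).** *For every regime $\nu$ there are $(R,M,\delta)$, a set $\Lambda$ of positive measure, and a stationary ergodic process of letters $w_t(z)$ with the following property. For almost every $z\in\Lambda$ and every $n$, the word $w=w_0(z)\cdots w_{2n}(z)$ starts with a mark, and $x_n\in S(w)$. If $e^{-\chi n/2}\le r\le1$, then $S(w)$ is a union of at most $(5/r)^{k(\nu)}$ sets of diameter at most $r$.*

*Proof.* Choose $\ell_*$ so that $\Lambda=\{\ell\le\ell_*\}$ has positive measure. Choose $\kappa>0$ with

$$e^\chi-\kappa\ge e^{\chi/2}\ge e^\varepsilon+\kappa,\qquad e^{-\chi}+\kappa\le e^{-\chi/2}\le e^{-\varepsilon}-\kappa.\tag{4}$$

Take a rational $\delta$ with $\ell_*\delta\le1$ and $2L'\ell_*\delta\le\kappa$. Then take $M>1+\max(2L,2R/\delta)$.

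Mark time $t$ when $T^tz\in\Lambda$. Let $w_t(z)$ record $a_t$, the mark and $\lfloor x_t/\delta_t\rfloor\bmod M$. Almost surely every time has an earlier mark, so this defines a stationary ergodic process. For $z\in\Lambda$, the true states realize $w$.

*Every realization lies in the same grid cubes as the true states.* At a mark, $\lfloor x'_t/\delta_t\rfloor$ and $\lfloor x_t/\delta_t\rfloor$ differ by at most $2R/\delta+1<M$. At any other time, induction gives $|x'_t-x_t|\le L\delta_{t-1}=2L\delta_t$, so they differ by at most $2L+1<M$. In both cases they are congruent modulo $M$, and therefore equal.

Let $v_t$ be the difference of two realizations. Since $\ell_t\le\ell_*2^{\tau_t}$, we have $\ell_t\delta_t\le\ell_*\delta$. Consequently $|v_t|_t\le1$ and

$$|v_{t+1}-A_tv_t|_{t+1}\le\ell_{t+1}L'\delta_t|v_t|\le\kappa|v_t|_t.\tag{5}$$

Suppose $|v^u_t|_t=|v_t|_t$. By (4) and (5), the same equality holds at time $t+1$, and $|v_{t+1}|_{t+1}\ge e^{\chi/2}|v_t|_t$. If this happens at $t=n$, the bound at time $2n$ gives $|v_n|_n\le e^{-\chi n/2}$.

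Likewise, the equality $\max(|v^c_t|_t,|v^u_t|_t)=|v_t|_t$ persists from $t$ to $t+1$. So if the stable component is strictly largest at time $n$, it is strictly largest at all earlier times. The norm then contracts by $e^{-\chi/2}$ at each of these steps, and again $|v_n|_n\le e^{-\chi n/2}$.

In the remaining case the neutral component is largest. Thus in all cases

$$|v_n|\le\max\big(|v^c_n|_n,\ e^{-\chi n/2}\big).\tag{6}$$

The vectors $(x'_n-x_n)^c$ lie in the unit ball of a normed space of dimension $k(\nu)$. That ball is a union of at most $(5/r)^{k(\nu)}$ sets of diameter at most $r$. By (6), the corresponding subsets of $S(w)$ have diameter at most $r$. ∎

### A.2 Proof of Theorem 1

Fix $\theta>0$. We construct a set of dimension at most $k+\theta$ without reference to any regime, and then show that it contains $\mathcal R_k(\varphi)$.

*The exceptional values.* A *test* consists of $(R,M,\delta)$, a rational $\alpha>0$, and a Markov law $Q$ of finite order on the letters. We require $Q$ to have uniform initial distribution and positive rational transition probabilities. There are countably many tests.

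Fix a test. For each $n$, put $r=r_n=e^{-\alpha n}$ and tile $\mathbb R^j$ with cubes of side $r$. Call a word $w$ of length $2n+1$ *thin* if it starts with a mark and $S(w)$ is a union of at most $(5/r)^k$ sets of diameter at most $r$. A thin word *points to* a cube if that cube contains a point within distance $r$ of $\varphi(S(w))$. Since $\varphi$ is Lipschitz on $X$, each thin word points to at most $Cr^{-k}$ cubes, with $C$ independent of $n$.

Call a cube *heavy* if the thin words pointing to it have total $Q$-probability greater than $r^\theta$. Summing over cubes shows that at most $Cr^{-k-\theta}$ are heavy. For every $s>k+\theta$, the series $\sum_nr_n^{s-k-\theta}$ converges. So the points that lie in a heavy cube for infinitely many $n$ form a set of Hausdorff dimension at most $k+\theta$. The union $\mathcal H_\theta$ of these sets over all tests satisfies the same bound.

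*No other value is recalled.* Let $p\notin\mathcal H_\theta$ and let $\nu$ be a regime with $k(\nu)\le k$. Take the letter process of Lemma 2, with law $P$ and entropy rate $h_P$. Fix a rational $\alpha\in(0,\chi/2]$.

The conditional entropy of a letter given the previous $m$ letters tends to $h_P$. Take $m$ large and approximate the corresponding conditional probabilities by positive rationals. By the ergodic theorem, this gives a law $Q$ as above for which, almost surely,

$$\lim_{n\to\infty}-\tfrac1n\log Q(w_0\cdots w_{n-1})<h_P+\alpha\theta/8 .$$

Together with the SMB theorem, this shows that almost surely, for all large $n$, the word $w=w_0(z)\cdots w_{2n}(z)$ satisfies

$$P(w)\le r_n^{-\theta/2}Q(w).\tag{7}$$

These choices form a test. Hence, for all large $n$, the cube containing $p$ is not heavy. The $P$-probability that $w$ is thin, points to this cube and satisfies (7) is then at most $r_n^{\theta/2}$. This is summable, so almost surely the event occurs only finitely often.

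For almost every $z\in\Lambda$, Lemma 2 says that $w$ is always thin and $x_n\in S(w)$. It follows that

$$|\varphi(x_n)-p|>e^{-\alpha n}\qquad\text{for all large }n .$$

Letting $\alpha\to0$, the lower limit in Definition 3 is nonnegative almost everywhere on $\Lambda$. Since $\nu(\Lambda)>0$, the regime does not recall $p$.

Thus $\mathcal R_k(\varphi)\subset\mathcal H_\theta$ for every $\theta>0$. ∎

### A.3 Proof of Theorem 2 (a)

For $0\le k\le q-2$ and distinct tokens $c_0,\dots,c_{k+1}$, put $\varphi=(g_{c_i}-g_{c_0})_{i=1}^{k+1}$. Exclude the biases for which

$$(b_{c_0}-b_{c_i})_{i=1}^{k+1}\in\mathcal R_k(\varphi).$$

In suitable linear coordinates, the excluded set is $\mathcal R_k(\varphi)\times\mathbb R^{q-k-1}$. By Theorem 1 its dimension is at most $q-1$. Let $\mathcal B$ be the union of these finitely many sets.

Let $b\notin\mathcal B$, let $\nu$ be greedy for $b$, and put $k=k(\nu)$. If some $k+2$ tokens tied with positive probability, then $\nu$ would recall their bias differences, which we have excluded. So almost surely at most $k+1$ tokens attain the maximum. Since $x_t$ is a function of $x_0,a_0,\dots,a_{t-1}$, the block $\mathbf a=(a_0,\dots,a_{m-1})$ satisfies

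$$H(\mathbf a\mid x_0)\le\sum_{t<m}H(a_t\mid x_t)\le m\log(1+k).\tag{8}$$

Let $[x]$ be the dyadic cube of side $\eta$ containing $x$. As $\eta\to0$ through powers of two, $H(\mathbf a\mid[x_0])$ decreases to $H(\mathbf a\mid x_0)$.

For fixed $m$ and small $\eta$, the image of $[x_0]$ under $f_{a_{m-1}}\circ\dots\circ f_{a_0}$ lies within distance $\eta$ of $x_m+J_{0,m}[-\eta,\eta]^d$. It therefore meets at most $C_d\prod_i\max(1,\sigma_i(J_{0,m}))$ cubes, where $C_d$ depends only on $d$. Hence

$$H([x_m]\mid[x_0],\mathbf a)\le\log C_d+\mathbb E\sum_i\log^+\sigma_i(J_{0,m}).\tag{9}$$

The chain rule over $N$ consecutive blocks and stationarity give

$$H(a_0,\dots,a_{Nm-1})\le H([x_0])+N\big(H(\mathbf a\mid[x_0])+H([x_m]\mid[x_0],\mathbf a)\big).$$

Divide by $Nm$. Let $N\to\infty$, then $\eta\to0$, then $m\to\infty$. Inequalities (8) and (9), with bounded convergence in the last limit, give (2). ∎

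### A.4 Proof of Theorem 2 (b) and (c)

Assume $k=0$, so that $E^c=\{0\}$.

*Slow approach to ties.* The margin is bounded above on $X$, and

$$\gamma(x)\ge\min_{a\ne a'}\big|g_a(x)-g_{a'}(x)-(b_{a'}-b_a)\big| .$$

None of these bias differences is recalled. So almost surely all margins are positive, and $\frac1t\log\gamma(x_t)\to0$ as $t\to+\infty$.

For negative times, fix $\eta>0$. Choose $N$ such that

$$G=\{z:\ \gamma(x_t)\ge e^{-\eta t}\text{ for all }t\ge N\}$$

has positive measure. By the ergodic theorem, for almost every $z$ and all large $n$ there is a $t\in[N,n]$ with $T^{-n-t}z\in G$. Then $\gamma(x_{-n})\ge e^{-\eta n}$. This proves the limit as $t\to-\infty$.

We may now replace $\ell(z)$ by

$$\max\Big(\ell(z),\ \sup_{t\in\mathbb Z}e^{-\varepsilon|t|}/\gamma(x_t)\Big).$$

Lemma 1 still holds, and in addition $\gamma(x_t)\ge1/\ell_t$.

*Neighbourhoods on which the token is constant.* Choose $\kappa>0$ with

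$$e^{-\chi/4}+3\kappa e^{2\varepsilon}<1.\tag{10}$$

Choose $\rho\in(0,1]$ with $2L_g\rho<1$ and $e^{2\varepsilon}L'\rho\le\kappa$, and put $r_t=\rho/\ell_t$. If $|v|_t\le r_t$, then $a_t$ is the unique greedy token at $x_t+v$.

*Closing a trajectory.* Partition almost all trajectories into countably many measurable sets. First divide them according to the size of $\ell$. Then subdivide so finely that $x_0$, $\ell$, the projections $\pi^s,\pi^u$ and the norm are nearly constant on each set. We can arrange the following for any $z,z'$ in the same set:

- $\ell(z)\le e^\varepsilon\ell(z')$ and $|x_0(z)-x_0(z')|_z\le\kappa\rho/\ell(z)$.
- The map $U=\pi^s_z\pi^s_{z'}+\pi^u_z\pi^u_{z'}$, which carries the splitting at $z'$ to the splitting at $z$, satisfies $\ell(z)L\|U-I\|\le\kappa$ and $e^{-\varepsilon}|v|_{z'}\le|Uv|_z\le e^\varepsilon|v|_{z'}$.

By recurrence, for almost every $z$ there are infinitely many $n$ such that $z'=T^nz$ lies in the same set as $z$. Fix such an $n$, and read time indices modulo $n$.

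Put $B_t=A_t$ for $0\le t<n-1$, and $B_{n-1}=UA_{n-1}$. These maps preserve the splittings cyclically. They contract $E^s$ and expand $E^u$ by a factor of at least $e^{\chi-\varepsilon}$. Consecutive radii $r_t$ differ by a factor of at most $e^{2\varepsilon}$. Define

$$G_t(v)=f_{a_t}(x_t+v)-x_{(t+1)\bmod n}-B_tv .$$

Our choices give $|G_t(0)|_{t+1}\le\kappa r_{t+1}$. They also make $G_t$ a $2\kappa$-Lipschitz map from the ball $\{|v|_t\le r_t\}$ to the norm $|\cdot|_{t+1}$.

Define a map $\Phi:(v_t)\mapsto(\tilde v_t)$ on cyclic sequences by

$$\tilde v^s_{t+1}=B_tv^s_t+G_t(v_t)^s,\qquad \tilde v^u_t=(B_t|_{E^u})^{-1}\big(v^u_{t+1}-G_t(v_t)^u\big).$$

Use the norm $\max_t|v_t|_t/r_t$. On its unit ball, $\Phi$ has Lipschitz constant at most

$$e^{2\varepsilon}\big(e^{-\chi+\varepsilon}+2\kappa\big)=e^{-\chi/4}+2\kappa e^{2\varepsilon},$$

and $\Phi(0)$ has norm at most $\kappa e^{2\varepsilon}$. By (10), $\Phi$ is a contraction of this ball into itself.

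Its fixed point gives states $y_t=x_t+v_t$ with $y_{t+1}=f_{a_t}(y_t)$ cyclically and $|v_t|_t\le r_t$. Each $a_t$ is the unique greedy token at $y_t$. Thus $a_0\cdots a_{n-1}$ is a loop.

*Counting loops.* Suppose that, for some $\eta>0$ and all large $n$, there are at most $e^{n(h(\nu)-2\eta)}$ loops of length $n$. Consider the event that $a_0\cdots a_{n-1}$ is a loop whose probability is at most $e^{-n(h(\nu)-\eta)}$. This event has probability at most $e^{-\eta n}$. By the Borel–Cantelli lemma and the SMB theorem, only finitely many prefixes would be loops. This contradiction proves (b).

*Negative exponents.* Suppose $\lambda_1<0$, so that $E^s=\mathbb R^d$. Take a typical $z$ and any greedy trajectory $(x'_t)$ with $|x'_0-x_0|_0\le r_0$. As long as $|x'_t-x_t|_t\le r_t$, it uses the token $a_t$, and

$$|x'_{t+1}-x_{t+1}|_{t+1}\le(e^{-\chi}+\kappa)\,|x'_t-x_t|_t .$$

By (10), $(e^{-\chi}+\kappa)e^\varepsilon<1$. So the trajectory stays in these neighbourhoods forever, has the same tokens as $z$, and approaches $z$ exponentially.

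Apply this to the periodic trajectory $(y_t)$ constructed above. The forward empirical distributions of $z$ converge both to $\nu$ and to the uniform law on this periodic orbit, so the two laws coincide. Every shift of the periodic trajectory is then typical, and the preceding paragraph shows that the orbit is attracting. This proves (c). ∎

### A.5 Proof of Corollary 1

Suppose a limit regime has $\lambda_1<0$. By Theorem 2 (c) it is an attracting periodic orbit. The trajectory comes arbitrarily close to this orbit, so it eventually produces the same tokens and converges to it.

It remains to show that failure of (3) produces such a limit regime. The greedy trajectories in a fixed closed cube form a compact set, on which $\|J_{0,m}\|$ is continuous. If (3) fails for some $m$, a subsequence of the empirical distributions converges to a stationary law with $\mathbb E\|J_{0,m}\|<1$. A positive fraction of its ergodic components satisfy the same inequality. Their two-sided extensions are limit regimes. For these, subadditivity and Jensen's inequality give

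$$m\lambda_1\le\mathbb E\log\|J_{0,m}\|\le\log\mathbb E\|J_{0,m}\|<0 .\qquad∎$$
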